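# Joint Independence Testing for Latent Position Random Graphs from Their Union or Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph Hilbert-Schmidt independence criterion (GHSIC) measures the joint dependence of $M\ge2$ latent position random graphs on a common node set. Its existing estimator uses all $M$ adjacency matrices. Many networks, however, are recorded only as the union or the intersection of their layers. We ask whether the independence of the layers can still be tested. The layers cannot be separated by assuming independence, since that is the hypothesis under test. We prove three results. (i) For universal kernels on compact spaces, the aggregated graph determines the joint latent distribution and, up to constants, the kernels. The layers must be connected and prime, and the joint distribution must have full support. (ii) GHSIC has a strongly consistent estimator based on the aggregated graph alone, with a polynomial rate for smooth unknown kernels. (iii) For intersections of Gaussian-kernel layers, the minimax rate is $n^{-1/\max(2,\beta)}$ up to a logarithm. Here $n$ is the number of nodes and $\beta$ is the small-ball exponent of a single layer. The key step is a unique factorization theorem for kernels on compact spaces.

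**Keywords:** Hilbert-Schmidt independence criterion, latent position random graph, aggregated network, unique factorization, minimax rate

## 1 Introduction

Kernels allow probability distributions to be compared on very general domains. Comparing a joint distribution with the product of its marginals gives the Hilbert-Schmidt independence criterion (HSIC; Gretton et al., 2005; Pfister et al., 2018). For universal kernels, HSIC vanishes exactly under joint independence (Szabó and Sriperumbudur, 2018).

In a latent position random graph (LPRG; Tang et al., 2013), a kernel gives the probability that two nodes are joined. Wen and Szabó (2026) consider $M$ such graphs on the same nodes. They define GHSIC as the HSIC of the latent positions under these kernels, and state a rate $\tilde O(n^{-1/3})$ for an estimator computed from the $M$ adjacency matrices.

The tensor product kernel in their definition is itself the kernel of a graph, namely the intersection of the layers. Aggregates of this kind are often all that is observed. Two proteins interact if they can bind *and* are co-expressed, and two people are in contact if they use one platform *or* another (Vallès-Català et al., 2016). This leads to our question.

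> Can the joint independence of $M$ LPRGs be tested when only their union or their intersection is observed?

The synthetic model of Wen and Szabó (2026) suggests that it cannot. There, the kernels are Gaussian with a common bandwidth and the latent vector is a correlated Gaussian. Rotating to principal axes makes the layers independent and leaves the law of the intersection unchanged. We show that the compactness assumed in their theorem removes this obstruction, for every universal kernel.

Earlier work on aggregated networks has other aims. Vallès-Català et al. (2016) introduce union and intersection block models, and note that their tractable approximation does not determine the layers. Kaiser et al. (2024) use partial observations of the layers. Abraham et al. (2015) recover latent metrics from unions of small worlds whose layers are assumed to be nearly unrelated locally. Zhang et al. (2021) give a spectral algorithm for factoring product manifolds.

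Unique factorization is known for connected reflexive graphs (McKenzie, 1971) and for $\ell^1$-products of metric spaces (Tardif, 1992). Evans and Molchanov (2017) treat $\ell^1$-products carrying a product measure. For $\ell^2$-products it is known for compact Euclidean sets (Moszyńska, 1992) and finite-dimensional geodesic spaces (Foertsch and Lytchak, 2008). These results do not cover our setting, where the kernel can vanish, its logarithm obeys no triangle inequality, and the measure is not a product. The idea of separating dependent sources by the product shape of their support comes from bounded component analysis of linear mixtures (Cruces, 2010; Erdogan, 2013).

Our **contributions** are as follows.

1. We prove unique factorization for connected universal kernels on compact spaces, and deduce that the aggregate identifies the layers and their dependence (Theorem 1).
2. We estimate the hidden Gram matrices entrywise, and hence GHSIC, without knowing the kernels (Theorem 2).
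3. For Gaussian kernels we determine the minimax exponent of estimation and testing. It does not depend on $M$ (Theorem 3).

Section 2 formulates the problem. Section 3 presents the estimators and results, and Section 4 concludes. All proofs are in the supplement.

## 2 Problem Formulation

**Notations.** Let $[M]=\{1,\dots,M\}$. Metrics are denoted by $d$ and closed balls by $\mathbb B(x,t)$. Products carry the maximum metric, and $x^{-m}$ is $x$ without its $m$-th coordinate. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. For a function $F$, $\operatorname{osc}F=\max F-\min F$, and $\operatorname{Lip}F$ is its Lipschitz constant. For a symmetric $h$ with positive diagonal, put
$$\bar h(x,x')=\frac{h(x,x')}{\sqrt{h(x,x)h(x',x')}}.$$
We call $1-\min\bar h$ the *contrast* of $h$.

Let $\mathcal X=\times_{m}\mathcal X^m$, and let $\mathbb P$ be a distribution on $\mathcal X$ with marginals $\mathbb P^m$. For a kernel $h=\otimes_mh^m$,
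$$\mathrm{HSIC}_h^2(\mathbb P)=\iint h\,\mathrm d(\mathbb P-\otimes_m\mathbb P^m)\,\mathrm d(\mathbb P-\otimes_m\mathbb P^m).$$
If $\mathbf H^m$ is the Gram matrix of features $\phi^m_1,\dots,\phi^m_n$, the usual V-statistic is
$$V(\mathbf H^1,\dots,\mathbf H^M)=\Big\|\frac1n\sum_i\otimes_m\phi_i^m-\otimes_m\frac1n\sum_i\phi_i^m\Big\|^2.\tag{1}$$
It is multilinear in the matrices and Lipschitz in the maximum norm on bounded sets, uniformly in $n$.

**Model.** Let $k^m:\mathcal X^m\times\mathcal X^m\to[0,1]$ be kernels, and let $X_1,X_2,\dots$ be i.i.d. from $\mathbb P$. Given these positions, the edge indicators $A^m_{ij}\sim\mathrm{Bernoulli}(k^m(X_i^m,X_j^m))$ are independent over $i<j$ and over $m$. We observe only one symmetric $n\times n$ matrix $\mathbf B$ with zero diagonal.

| Aggregate | $B_{ij}$ | $w^m$ | $h^m$ |
|---|---|---|---|
| intersection | $\prod_mA^m_{ij}$ | $k^m$ | $k^m$ |
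| union (its non-edges) | $\prod_m(1-A^m_{ij})$ | $1-k^m$ | $1/(1-k^m)$ |

For the union we assume $k^m<1$. In both cases $B_{ij}$ is Bernoulli with mean $W_{ij}=w(X_i,X_j)$, where $w=\otimes_mw^m$.

Our **target** is $\mathrm{GHSIC}:=\mathrm{HSIC}_h(\mathbb P)$. For the intersection, this is the measure of Wen and Szabó (2026). For the union, it is the same measure with the kernels $h^m=\sum_{j\ge0}(k^m)^j$, which are universal whenever the $k^m$ are. This choice is unaffected by moving constant factors between the $w^m$, a change that the data cannot reveal.

A *factorization* of $(\mathcal X,h)$ is a homeomorphism $r=(r^l)_{l\in[L]}:\mathcal X\to\times_l\mathcal Z^l$, together with symmetric functions $g^l\ge0$, such that
$$h(x,x')=\prod_lg^l\big(r^l(x),r^l(x')\big).$$
It is *proper* if every $\mathcal Z^l$ has at least two points. A layer is *prime* if it has at least two points and no proper factorization with $L=2$.

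## 3 Proposed Estimator

The general estimator uses $M$, a neighborhood size $N$ and a lower bound $\gamma>0$ on the contrasts.

1. **Smooth.** Following Zhang et al. (2017), put $\hat d(i,j)=n^{-1}\max_{l\ne i,j}|(\mathbf B^2)_{il}-(\mathbf B^2)_{jl}|$. Let $\mathcal N_i$ consist of the $N$ nodes closest to $i$, with ties broken by index. Let $\hat W_{ij}$ be the average of $\mathbf B$ over $\mathcal N_i\times\mathcal N_j$. Set $\hat H_{ij}=\hat W_{ij}$ for the intersection and $\hat H_{ij}=1/\max(\hat W_{ij},1/n)$ for the union.

2. **Fit a product with no empty cell.** A *fit* consists of finite sets $\mathcal Y^m$, nonnegative kernels $g^m$ on them with positive diagonal and contrast at least $\gamma$, and a *surjective* labeling $i\mapsto y_i\in\times_m\mathcal Y^m$. Choose a fit that minimizes
$$\max_{i,j}\Big|\hat H_{ij}-\prod_mg^m(y_i^m,y_j^m)\Big|$$
to within $1/n$. Put $\hat H^m_{ij}=g^m(y_i^m,y_j^m)$. Rescale the layers, keeping their product fixed, so that all $\hat H^m_{11}$ are equal.

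3. **Plug in.** Return $\widehat{\mathrm{GHSIC}}{}^2=V(\hat{\mathbf H}^1,\dots,\hat{\mathbf H}^M)$.

A sharper estimator is available for the intersection of layers with $k^m(x,x')=\kappa_me^{-|x-x'|^2}$ on $\mathcal X^m\subset\mathbb R^{D_m}$. Unknown bandwidths are absorbed into the sets $\mathcal X^m$. This **Gaussian estimator** uses $M$, the total dimension $D=\sum_mD_m$, and bounds $\kappa:=\prod_m\kappa_m\ge c$ and $|x-x'|\le R$ on $\mathcal X$.

1. **Embed.** Write $\tilde W_{ij}=\hat\kappa e^{-|\hat x_i-\hat x_j|^2}$. Over $\hat\kappa\in[c,1]$ and centered points $\hat x_i\in\mathbb R^D$ with $|\hat x_i|\le R$, minimize
$$\frac1n\|\mathbf B-\tilde{\mathbf W}\|+\max_i\Big|\frac1n\sum_j(B_{ij}-\tilde W_{ij})(1,\hat x_j)\Big|.\tag{2}$$

2. **Find thin directions.** For $a=1,\dots,D$, let $\hat v_a$ minimize the width $\hat\omega(v)=\max_{i,j}\langle v,\hat x_i-\hat x_j\rangle$ over unit vectors orthogonal to $\hat v_1,\dots,\hat v_{a-1}$. This is the minimum-range criterion of Vrins et al. (2007).

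3. **Group.** A partition of these directions into $M$ nonempty blocks gives orthogonal projections $\hat\Pi_m$. Choose the partition with the smallest *defect*
$$\max_{i_1,\dots,i_M}\min_j\max_m|\hat\Pi_m(\hat x_{i_m}-\hat x_j)|.$$
Roth et al. (2023) use a similar criterion.

4. **Plug in** $\hat H^m_{ij}=\hat\kappa^{1/M}e^{-|\hat\Pi_m(\hat x_i-\hat x_j)|^2}$.

### 3.1 Main Results

**Assumption 1 (kernels).** Each $\mathcal X^m$ is a compact metric space, and $h^m$ is continuous and universal.

**Assumption 2 (connectedness).** Any two points of $\mathcal X^m$ are joined by a finite chain with $h^m>0$ on consecutive points.

**Assumption 3 (primality).** Each $(\mathcal X^m,h^m)$ is prime.

**Assumption 4 (full support).** $\operatorname{supp}\mathbb P=\mathcal X$.

Assumption 2 is automatic for unions, for positive kernels and for connected latent spaces. Assumption 3 is automatic if $\mathcal X^m$ is an interval, a circle or a set of prime cardinality. Assumption 4 allows arbitrarily strong dependence, provided that no combination of positions is excluded.

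**Theorem 1 (Identifiability).**

(i) *Under Assumptions 1–3, every proper factorization of $(\mathcal X,h)$ is a grouping of the layers. That is, there is a partition $S_1,\dots,S_L$ of $[M]$ such that $r^l(x)$ is a homeomorphic function of $(x^m)_{m\in S_l}$, under which $g^l$ is a constant multiple of $\otimes_{m\in S_l}h^m$.*

(ii) *Suppose that two models satisfy Assumptions 1–4, are aggregated in the same way, and give $\mathbf B$ the same law for every $n$. Then they have the same number of layers. After renumbering, there are homeomorphisms between corresponding latent spaces that carry one joint distribution to the other. They carry each $h^m$ to its counterpart up to constants with product one. In particular, the models have the same GHSIC.*

For a rate with unknown kernels we add a smoothness condition. Put $\ell^m=\log h^m$ and $\Delta^m_{z,z'}=\ell^m(\cdot,z)-\ell^m(\cdot,z')$.

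**Assumption 5 (smoothness).** Each $h^m$ is positive and Lipschitz. There are $c_0,C_0,s>0$ such that, for all $m,z,z',x$ and $t\le1$,
$$\operatorname{Lip}\Delta^m_{z,z'}\le C_0\,d(z,z'),\qquad\operatorname{osc}\Delta^m_{z,z'}\ge c_0\,d(z,z'),\qquad\mathbb P(\mathbb B(x,t))\ge c_0t^s.$$

Under Assumption 1, the kernel conditions hold for positive kernels on finite sets. They also hold for positive $C^2$ kernels on convex bodies if $\partial_x\partial_z\ell^m$ is nonsingular on the diagonal.

**Theorem 2 (General kernels).** *Suppose that Assumptions 1–4 hold and that every $h^m$ has contrast greater than $\gamma$. Let $N/\log n\to\infty$ and $N/n\to0$. Almost surely, there are $c_m>0$ with product one such that, after renumbering the fitted layers,*
$$\max_{m,i,j}\big|\hat H^m_{ij}-c_mh^m(X^m_i,X^m_j)\big|+\big|\widehat{\mathrm{GHSIC}}{}^2-\mathrm{GHSIC}^2\big|\longrightarrow0.$$
*If Assumption 5 also holds, put $\epsilon_n=(\log n/n)^{1/(s+2)}$ and take $N=\lceil n\epsilon_n^s\rceil$. Then the left side is almost surely $O(\epsilon_n)$.*

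For the Gaussian case, fix $\beta\ge1$ and $c>0$. For each $m$, fix a family $\mathcal K_m$ of compact subsets of $\mathbb R^{D_m}$. We require that $\mathcal K_m$ is compact in the Hausdorff metric, and that its members are prime and lie in no affine hyperplane. Let $\mathfrak M$ be the class of Gaussian intersection models with $\mathcal X^m\in\mathcal K_m$, $\kappa\ge c$ and
$$\mathbb P\big(\times_m\mathbb B(x^m,t_m)\big)\ge c\prod_mt_m^\beta\qquad(x\in\mathcal X,\ 0<t_m\le1).\tag{3}$$

**Theorem 3 (Minimax rate for Gaussian kernels).**

(i) *For large $n$, uniformly over $\mathfrak M$, with probability at least $1-1/n$ the Gaussian estimator satisfies*
$$\big|\widehat{\mathrm{GHSIC}}-\mathrm{GHSIC}\big|\le C\Big(\frac{\log n}n\Big)^{1/\max(2,\beta)}.$$

(ii) *Let $\mathcal K_m=\{[-a,a]:1/2\le a\le1\}$, and let $c$ be small enough in terms of $M$ and $\beta$. There is $c'>0$ such that, for large $n$, $\mathfrak M$ contains an independent model and a model with $\mathrm{GHSIC}\ge c'n^{-1/\max(2,\beta)}$ whose graph laws are at total variation distance at most $1/2$.*

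**Remarks (assumptions).** If compactness or any one of Assumptions 2–4 is dropped, dependent and independent layers can have intersections with the same law.

- *Compactness:* take the Gaussian example of Section 1.
- *Connectedness:* take $k^m(x,x')=\mathbb 1\{x=x'\}$ on $\{0,1\}$ and independent $U,U'\sim\mathrm{Bernoulli}(1/3)$. Compare $(U,U')$ with $(U,U+U'\bmod2)$.
- *Primality:* let $U$ be independent of a dependent pair $(Z,Z')$. Compare the layers $U$ and $(Z,Z')$ with the layers $(U,Z)$ and $Z'$.
- *Full support:* take Gaussian kernels and rotate the uniform distribution on a square by $45^\circ$.

The proof of Theorem 1(i) does not use positive definiteness. Applied to $h=e^{-d^p}$ with $1\le p<\infty$, it shows that a compact metric space has at most one decomposition into finitely many irreducible $\ell^p$-factors.

**Remarks (convergence rates).**

- Rejecting independence when $\widehat{\mathrm{GHSIC}}$ exceeds the bound of Theorem 3(i) gives a test of level $1/n$. It has power at least $1-1/n$ once GHSIC exceeds twice that bound. By part (ii), the exponent is optimal for both testing and estimation.
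- For interval layers with a joint density bounded below, $\beta=1$. Losing all layer labels then costs at most a factor $\sqrt{\log n}$ relative to the rate $n^{-1/2}$ available from the latent positions themselves.
- For $\beta>2$, aggregation has a polynomial cost. The layers can be told apart only through the boundary of the support, which few nodes approach.

**Remarks (computational complexity).** The product fit and the minimization of (2) are nonconvex. We do not claim polynomial running time.

## 4 Conclusions

Under Assumptions 1–4, a single union or intersection of LPRGs reveals whether its hidden layers are independent, and how strongly they depend on each other. For intersections with Gaussian kernels we determined the statistical cost of aggregation up to a logarithm.

Three questions remain open: (i) the optimal exponent under Assumption 5, (ii) efficient algorithms and their numerical behavior, and (iii) sparse layers.

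# Supplement

Section A states the external results. Section B contains the lemmas and the proofs of the theorems.

## A External Results

**Lemma 4 (Concentration; Pinelis, 1994; Tropp, 2012).**

(a) If $Z_1,\dots,Z_n$ are independent centered vectors of norm at most one in a separable Hilbert space, then $\Pr(\|n^{-1}\sum_iZ_i\|>t)\le2e^{-nt^2/2}$.

(b) Consider a symmetric $n\times n$ matrix with zero diagonal and independent centered entries in $[-1,1]$ above it. Its norm is at most $C\sqrt{n\log n}$ with probability at least $1-n^{-2}$.

Put $\delta_n=\sqrt{\log n/n}$. Applying (a) to each mean in (1) shows that the true Gram matrices satisfy
$$\big|V(\mathbf H^1,\dots,\mathbf H^M)^{1/2}-\mathrm{GHSIC}\big|\le C\delta_n\quad\text{with probability at least }1-n^{-2}.\tag{4}$$

**Lemma 5 (Procrustes bound; Tu et al., 2016, Lemma 5.4).** If $\mathbf U,\mathbf Z\in\mathbb R^{n\times D}$ and $\mathbf Z$ has smallest singular value $\sigma>0$, then
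$$\min_{\mathbf O\text{ orthogonal}}\|\mathbf U-\mathbf Z\mathbf O\|_F^2\le\frac{\|\mathbf U\mathbf U^\top-\mathbf Z\mathbf Z^\top\|_F^2}{2(\sqrt2-1)\sigma^2}.$$

## B Own Results

### B.1 Lemmas

Universal kernels are strictly positive definite. Under Assumption 1, $h$ therefore has a positive diagonal and $\bar h<1$ off the diagonal. Thus $\rho=-\log\bar h$ is a continuous map into $[0,\infty]$ that vanishes exactly on the diagonal. By compactness,
$$\rho(x_n,x_n')\to0\iff d(x_n,x_n')\to0.\tag{5}$$

Call two points *adjacent* if $\rho<\infty$, and call a set of pairwise adjacent points a *clique*. A two-term factorization $x=(x_1,x_2)$ defines a *crossover* $f(x,y)=(x_1,y_2)$. Each factor is proportional to a restriction of $h$, so
$$\rho(x,y)=\rho_1(x_1,y_1)+\rho_2(x_2,y_2),\qquad\rho_1,\rho_2\ge0.\tag{6}$$

The first lemma shows that any two factorizations are compatible on a clique. Its last step is the recurrence argument of Freudenthal and Hurewicz (1936) for expanding maps of compact spaces.

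**Lemma 6 (Local commutation).** *Suppose that Assumption 1 holds, and let $f$ and $g$ be crossovers of $(\mathcal X,h)$. Every clique lies in a clique $\mathcal C$ that is closed under $f$ and $g$. There are a vector space $E$, an injection $u:\mathcal C\to E$ and commuting linear projections $p,q$ such that*
$$u(f(x,y))=p\,u(x)+\bar p\,u(y),\qquad u(g(x,y))=q\,u(x)+\bar q\,u(y),\tag{7}$$
*where $\bar p=I-p$ and $\bar q=I-q$.*

*Proof.* By (6), the set of all $f(x,y)$ with $x,y$ in a clique is a clique containing the original one. The same holds for $g$. Alternating these operations and taking the union gives $\mathcal C$.

**Linearization.** On the finitely supported signed measures on $\mathcal C$ of total mass zero, define
$$[\mu,\nu]=-\tfrac12\sum_{x,y}\mu(x)\nu(y)\rho(x,y).$$
This symmetric form may be indefinite. Let $E$ be the quotient by its radical $\{\mu:[\mu,\cdot]=0\}$. Fix $o\in\mathcal C$, and let $u(x)$ be the class of the point mass at $x$ minus the point mass at $o$. Then
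$$[u(x)-u(y),u(x)-u(y)]=\rho(x,y),\tag{8}$$
so $u$ is injective.

By (6), $[\mu,\nu]=[\mu_1,\nu_1]_1+[\mu_2,\nu_2]_2$, where $\mu_1,\mu_2$ are the marginals for the factorization of $f$. Let $p$ be the push-forward under $f(\cdot,o)$. It is idempotent, and $p\mu$ has marginals $\mu_1$ and $0$. Hence
$$[p\mu,\nu]=[\mu_1,\nu_1]_1=[\mu,p\nu],$$
so $p$ descends to a self-adjoint projection of $E$. The two sides of the first identity in (7) have the same marginals, and therefore agree in $E$. Define $q$ from $g$ in the same way.

**An expanding map.** Identify $\mathcal C$ with $u(\mathcal C)$, so that $o=0$. By (7), $\mathcal C$ is closed under $(x,y)\mapsto px+\bar py$ and $(x,y)\mapsto qx+\bar qy$. In particular, it is closed under $p,\bar p,q,\bar q$.

Put $J=pq-qp$ and $\Phi=I+J$. Expanding the right sides verifies that
$$Jx=p(q\bar px)+\bar p(\bar qpx),\qquad\Phi x=p(qx+\bar qpx)+\bar p(q\bar px+\bar qx).$$
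Thus both $J$ and $\Phi$ map $\mathcal C$ into itself. Since $J$ is skew-adjoint, $[z,Jz]=0$ for all $z$. Then (8) gives
$$\rho(\Phi x,\Phi y)=\rho(x,y)+\rho(Jx,Jy)\ge\rho(x,y).\tag{9}$$

**Recurrence.** Fix $x\in\mathcal C$. The sequence $\Phi^jx$ has a subsequence that converges in $\mathcal X$. So $\rho(\Phi^jx,\Phi^{j'}x)$ is arbitrarily small for suitable $j<j'$. By (9), so is $\rho(x,\Phi^{j'-j}x)$. By (5), $\Phi^tx\to x$ along some sequence of integers $t\ge1$. Since $\Phi o=Jo=o$, (9) yields
$$\rho(x,o)+\rho(Jx,o)=\rho(\Phi x,o)\le\rho(\Phi^tx,o)\longrightarrow\rho(x,o)<\infty.$$
Hence $Jx=0$. As $\mathcal C$ spans $E$, we conclude that $pq=qp$. ∎

The next lemma controls the smoothing step. Let $t_n$ be the smallest $t\ge1/n$ such that every ball of radius $t$ contains the positions of at least $N$ nodes.

**Lemma 7 (Uniform smoothing).** *Under Assumptions 1 and 4, if $N/\log n\to\infty$ and $N/n\to0$, then $t_n\to0$ and $\max_{i,j}|\hat H_{ij}-h(X_i,X_j)|\to0$ almost surely. Under Assumption 5 with $N=\lceil n\epsilon_n^s\rceil$, both quantities are almost surely $O(\epsilon_n)$.*

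*Proof.* Put $w_x=w(x,\cdot)$ and
$$d_w(x,x')=\sup_z|\langle w_x-w_{x'},w_z\rangle_{L^2(\mathbb P)}|.$$
Taking $z=x$ and $z=x'$ gives $\|w_x-w_{x'}\|_{L^2}^2\le2d_w(x,x')$. By full support and strict positive definiteness of $h$, $d_w$ is a continuous metric. It is therefore uniformly equivalent to $d$.

Almost surely, the following two bounds hold for large $n$.

- For all $i\ne l$, $(\mathbf B^2)_{il}/n$ is within $C\delta_n$ of $\langle w_{X_i},w_{X_l}\rangle$. Indeed, given $X_i$ and $X_l$, the entry is a sum of $n-2$ i.i.d. bounded terms.
- For all node sets $I,I'$ of size $N$, the average of $\mathbf B-\mathbf W$ over $I\times I'$ is at most $C\sqrt{\log n/N}$ in modulus. Given the positions, the off-diagonal part exceeds $t$ with probability at most $2e^{-N^2t^2/8}$. There are at most $n^{2N}$ pairs of sets, and the diagonal contributes at most $1/N$.

Both follow from Lemma 4(a), a union bound and the Borel–Cantelli lemma.

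The strong law, applied to finite covers by balls, gives $t_n\to0$. By the first bound, $\hat d(i,j)=d_w(X_i,X_j)+o(1)$ uniformly. Each $X_i$ has $N$ positions within distance $t_n$. Hence $d(X_i,X_j)=o(1)$ uniformly over $j\in\mathcal N_i$. The second bound and uniform continuity of $w$ give $\max_{i,j}|\hat W_{ij}-W_{ij}|\to0$. For the union, $w$ is bounded below, so this transfers to $\hat H$.

Now suppose that Assumption 5 holds. Then $N\asymp\epsilon_n^{-2}\log n$. A Chernoff bound over a $C\epsilon_n$-net, which has $O(\epsilon_n^{-s})$ points, gives $t_n=O(\epsilon_n)$.

We have $w_x-w_{x'}=w_{x'}(e^{\pm\Delta}-1)$ with $\Delta=\sum_m\Delta^m_{x^m,x'^m}$. So the functions $(w_x-w_{x'})/d(x,x')$ are uniformly bounded and uniformly Lipschitz, and their maximum norms are bounded below. Their closure in $C(\mathcal X)$ is therefore compact and omits zero. It lies in the closed span of the $w_z$, so none of its members is orthogonal to every $w_z$. By compactness, $d_w\ge c\,d$.

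Every $o(1)$ above is now $O(t_n+\delta_n)=O(\epsilon_n)$, and $\sqrt{\log n/N}=O(\epsilon_n)$. ∎

The last lemma controls the embedding step of the Gaussian estimator.

**Lemma 8 (Gaussian embedding).** *Uniformly over $\mathfrak M$, with probability $1-O(n^{-2})$, after a rigid motion of the points $\hat x_i$,*
$$|\hat\kappa-\kappa|+\max_i|\hat x_i-X_i|\le C\delta_n.$$

*Proof.* Let $x_i$ be the centered true positions. By compactness of the families $\mathcal K_m$, the width of $\mathcal X$ is bounded below in every direction. By (3) and Lemma 4(a), the empirical covariance of the $x_i$ has eigenvalues bounded below.

By Lemma 4, the truth gives (2) a value $O(\delta_n)$. So does the minimizer, and thus $\|\mathbf W-\tilde{\mathbf W}\|\le Cn\delta_n$.

Let $\mathbf L$ and $\tilde{\mathbf L}$ be the entrywise logarithms of $\mathbf W$ and $\tilde{\mathbf W}$. They have bounded entries and rank at most $D+2$. Monotonicity of the exponential gives
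$$\|\mathbf L-\tilde{\mathbf L}\|_F^2\le C\langle\mathbf W-\tilde{\mathbf W},\mathbf L-\tilde{\mathbf L}\rangle\le C'n\delta_n\|\mathbf L-\tilde{\mathbf L}\|_F.$$
Double centering turns $\mathbf L$ and $\tilde{\mathbf L}$ into twice the Gram matrices of the $x_i$ and the $\hat x_i$. By Lemma 5, after an orthogonal transformation,
$$\frac1n\sum_i|\hat x_i-x_i|^2\le C\delta_n^2.$$
Averaging the entries of $\mathbf L-\tilde{\mathbf L}$ then gives $|\hat\kappa-\kappa|\le C\delta_n$.

Put $\Psi(y)=n^{-1}\sum_j\kappa e^{-|y-x_j|^2}(1,x_j)$. Replacing $\hat\kappa$ and the summed points $\hat x_j$ by their true values changes the second term of (2) by $O(\delta_n)$. Comparing the minimizer with the truth therefore gives
$$\max_i|\Psi(\hat x_i)-\Psi(x_i)|\le C\delta_n.$$
For $|y|,|y'|\le R$, put $t=(|y'|^2-|y|^2,\,2(y-y'))$. Then $|y'-x_j|^2-|y-x_j|^2=\langle t,(1,x_j)\rangle$. Using monotonicity again,
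$$\langle t,\Psi(y)-\Psi(y')\rangle\ge\frac{c_1}n\sum_j\langle t,(1,x_j)\rangle^2\ge c_2|t|^2.$$
Hence $|y-y'|\le C|\Psi(y)-\Psi(y')|$, which proves the lemma. ∎

### B.2 Proofs

#### B.2.1 Proof of Theorem 1

**Part (i).** First let $L=2$, with coordinates $r^1,r^2$ and crossover $g$. Fix $m$, and let $f$ be the crossover of $x=(x^m,x^{-m})$. A *fiber* is a set on which $x^{-m}$ is fixed and $x^m$ is free.

Within a clique from Lemma 6, two points share a fiber if and only if $\bar p(u(x)-u(y))=0$. Likewise, $r^2(x)=r^2(y)$ if and only if $\bar q(u(x)-u(y))=0$. The passage from cliques to the whole space follows the square arguments for graph products (Hammack et al., 2011).

*Each fiber $F$ is a product.* If $x,y\in F$ are adjacent, then
$$\bar p\big(u(g(x,y))-u(y)\big)=\bar pq\big(u(x)-u(y)\big)=q\bar p\big(u(x)-u(y)\big)=0,$$
so $g(x,y)\in F$.

By Assumption 2, any two points of $F$ are joined by a chain of adjacent points of $F$. Write it as $(a_0,b_0),\dots,(a_t,b_t)$ in the coordinates $r^1,r^2$. We show by induction on $j-i\ge0$ that $(a_i,b_j)\in F$. For $i<j$, the points $(a_i,b_{j-1})$ and $(a_{i+1},b_j)$ lie in $F$ by induction. They are adjacent by (6), so their crossover $(a_i,b_j)$ lies in $F$.

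Thus $F=r^1(F)\times r^2(F)$. This is a factorization of $(\mathcal X^m,h^m)$. By primality, exactly one of $r^1,r^2$ is constant on $F$.

*The same coordinate is constant on all fibers.* Suppose that $r^2$ is constant on the fiber over $z$, and let $z'$ be adjacent to $z$. Choose distinct adjacent $a,b\in\mathcal X^m$. The four points $(a,z),(b,z),(a,z'),(b,z')$ form a clique. By (7),
$$u(a,z)-u(b,z)=u(a,z')-u(b,z').$$
Applying $\bar q$ shows that $r^2(a,z')=r^2(b,z')$. So $r^1$ is not constant on the fiber over $z'$, and $r^2$ must be. Assumption 2 propagates this to all fibers. The case of $r^1$ is symmetric.

Doing this for every $m$ gives a set $S$ such that $r^1$ depends only on the layers in $S$ and $r^2$ only on the others. Since $r$ is a homeomorphism, both induced maps are homeomorphisms. Fixing the layers outside $S$ shows that $g^1$ is proportional to $\otimes_{m\in S}h^m$.

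For general $L$, apply this to $r^l$ and the tuple of the remaining coordinates. The resulting sets $S_l$ are nonempty and disjoint. They cover $[M]$ because $r$ is injective.

**Part (ii).** We use the reconstruction argument of Gromov (1999). By Lemma 7, the array $(h(X_i,X_j))_{i,j\ge1}$ is almost surely a fixed measurable function of the infinite graph. It therefore has the same law in both models. Couple the models so that the arrays coincide, and fix a realization in which both sequences of positions are equidistributed.

Both sequences are dense. By (5), the map $X_i\mapsto X_i'$ is well defined and uniformly continuous, and so is its inverse. It extends to a homeomorphism that preserves $h$ and carries $\mathbb P$ to $\mathbb P'$.

This homeomorphism is a proper factorization of $(\mathcal X,h)$. By part (i), each layer of the second model is a product of layers of the first. Since it is prime, it consists of exactly one of them. The constants multiply to one because $h$ is preserved. ∎

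#### B.2.2 Proof of Theorem 2

Fix a realization for which Lemma 7 holds and (4) holds for large $n$.

**The chosen fit is accurate.** Let $\mathcal Y^m$ be a maximal $3t_n$-separated subset of $\mathcal X^m$, with the kernel $h^m$. Label each node by the nearest points. Each grid point has a position within distance $t_n$, so the labeling is surjective. The contrasts exceed $\gamma$ for large $n$. Comparing the chosen fit with this one gives
$$e_n:=\max_{i,j}\Big|h(X_i,X_j)-\prod_m\hat H^m_{ij}\Big|\to0.$$
Under Assumption 5, the same comparison gives $e_n=O(\epsilon_n)$.

Put $o=X_1$. For each node $i$, surjectivity provides a node $\pi^m(i)$ with label $(y_i^m,y_1^{-m})$. Choose it to depend only on $y_i^m$, and let $R^m(i)$ be its position. The common value $\lambda$ of the $\hat H^m_{11}$ satisfies $\lambda^M=h(o,o)+O(e_n)$, and
$$h\big(R^m(i),R^m(j)\big)=\lambda^{M-1}\hat H^m_{ij}+O(e_n).\tag{10}$$
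Number the fitted layers so as to minimize
$$\eta_n=\max_{m,i}d\big(R^m(i),(X_i^m,o^{-m})\big).$$

It suffices to prove that $\eta_n\to0$, and that $\eta_n=O(\epsilon_n)$ under Assumption 5. Indeed, (10) then gives the entrywise claim with $c_m=h(o,o)^{1/M}/h^m(o^m,o^m)$. The claim for GHSIC follows from the properties of (1) and from (4).

**Consistency.** Normalized fitted kernels take values in $[0,1]$, so each is at least their product. With (10), this gives
$$\bar h\big(R^m(i),R^m(j)\big)\ge\bar h(X_i,X_j)-O(e_n).$$
By (5), the correspondences $X_i\mapsto R^m(i)$ are asymptotically equicontinuous. Take any subsequence. The Arzelà–Ascoli diagonal argument gives a further subsequence and continuous maps $r^m:\mathcal X\to\mathcal X$ with $\max_id(R^m(i),r^m(X_i))\to0$. Multiplying (10) over $m$ and passing to the limit,
$$\prod_mh\big(r^m(x),r^m(x')\big)=h(o,o)^{M-1}h(x,x').$$

We check that $r=(r^m)_m:\mathcal X\to\times_mr^m(\mathcal X)$ is a proper factorization.

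- It is injective, since $r(x)=r(x')$ forces $\bar h(x,x')=1$.
- It is surjective. Given $x_1,\dots,x_M\in\mathcal X$, choose nodes $i_m$ whose positions tend to $x_m$. A node $j$ with label $(y^1_{i_1},\dots,y^M_{i_M})$ has $R^m(j)=R^m(i_m)$ for all $m$. Any limit point $x$ of its position satisfies $r^m(x)=r^m(x_m)$.
- No $r^m$ is constant, by (10) and the contrast bound.

There are $M$ factors and $M$ layers. By Theorem 1(i), after renumbering, $r^m(x)$ is an injective function of $x^m$.

By construction, $R^m(\pi^m(i))=R^m(i)$, and $R^l(\pi^m(i))=R^l(1)$ for $l\ne m$. In the limit, $r^m(r^m(x))=r^m(x)$ and $r^l(r^m(x))=r^l(o)$. Hence $r^m(x)=(x^m,o^{-m})$. As the subsequence was arbitrary, $\eta_n\to0$.

**Rate.** Suppose that Assumption 5 holds, and let $\ell=\log h$. For a node $a$, put $F_a^m=\ell(\cdot,R^m(a))-\ell(\cdot,o)$. These functions are uniformly Lipschitz, and
$$F_a^m(X_i)=\log\hat H^m_{ia}-\log\hat H^m_{i1}+O(\epsilon_n).\tag{11}$$
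The main term depends on $i$ only through $y_i^m$. Summing over $m$ and using $t_n=O(\epsilon_n)$,
$$\sum_mF_a^m=\ell(\cdot,X_a)-\ell(\cdot,o)+O(\epsilon_n)\quad\text{uniformly on }\mathcal X.\tag{12}$$
Each $F_a^m$ is a sum of functions of single coordinates. Its $j$-th component is $\Delta^j_{z,o^j}$, where $z$ is the $j$-th coordinate of $R^m(a)$. The oscillation of such a sum is the sum of the oscillations of its components.

Fix $m$ and put $\tau=c_0/(4C_0)$. The functions $\Delta^m_{z,o^m}$ separate the points of $\mathcal X^m$, because
$$\Delta^m_{z,z'}(z)-\Delta^m_{z,z'}(z')=-2\log\bar h^m(z,z')>0\qquad(z\ne z').$$
By compactness, finitely many of them, given by $z_1,\dots,z_K$, separate all pairs at distance at least $\tau$. Almost every linear functional has a unique maximizer and minimizer on a compact subset of $\mathbb R^K$, since support functions are differentiable almost everywhere. So some combination $\xi=\sum_b\alpha_b\Delta^m_{z_b,o^m}$ has sets of maximizers and minimizers of diameter at most $\tau$.

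Choose nodes $a_b$ with $X^m_{a_b}\to z_b$, and put $F=\sum_b\alpha_bF^m_{a_b}$. Let $G=F_a^l$ for any node $a$ and any $l\ne m$. By (11), on the sample $F$ and $G$ are within $O(\epsilon_n)$ of functions of different label coordinates. Surjectivity of the labeling and $t_n=O(\epsilon_n)$ give
$$\operatorname{osc}F+\operatorname{osc}G-\operatorname{osc}(F\pm G)\le C\epsilon_n.\tag{13}$$
The left side is a sum of nonnegative terms, one for each component. So (13) also holds for the $m$-th components $F_m$ and $G_m$.

Since $\eta_n\to0$, both $F_m\pm G_m$ tend to $\xi$ uniformly, and uniformly in $a$. For large $n$, their maximizers are therefore within $2\tau$ of each other, and so are their minimizers. Evaluating at these four points gives
$$\operatorname{osc}(F_m+G_m)+\operatorname{osc}(F_m-G_m)\le2\operatorname{osc}F_m+4\tau\operatorname{Lip}G_m.$$
Together with (13), this yields $\operatorname{osc}G_m\le2\tau\operatorname{Lip}G_m+C\epsilon_n$.

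Let $\zeta$ be the distance from the $m$-th coordinate of $R^l(a)$ to $o^m$. Assumption 5 turns the last inequality into $c_0\zeta\le c_0\zeta/2+C\epsilon_n$. Hence $\zeta=O(\epsilon_n)$ for all $l\ne m$.

The $m$-th component of (12) now gives $\operatorname{osc}\Delta^m_{z,X_a^m}=O(\epsilon_n)$, where $z$ is the $m$-th coordinate of $R^m(a)$. Thus $d(z,X_a^m)=O(\epsilon_n)$, and $\eta_n=O(\epsilon_n)$. ∎

#### B.2.3 Proof of Theorem 3

**Part (i).** Put $\varepsilon=(\log n/n)^{1/\max(2,\beta)}$, and align the $\hat x_i$ as in Lemma 8. Regard each $\mathbb R^{D_m}$ as a subspace of $\mathbb R^D$, and call a vector *pure* if it lies in one of them. The width of $\mathcal X$ in direction $v=\sum_mv^m$ satisfies
$$\omega(v)=\sum_m\omega(v^m),\qquad c_1|v|\le\omega(v)\le R|v|,$$
with $c_1>0$ uniform over $\mathfrak M$. Put $\tau=\min(1,c_1/(4M))$.

By (3) and a union bound over nets, two properties hold with probability $1-O(n^{-2})$. First, the covering radius of the sample is $O((\log n/n)^{1/(M\beta)})$. Second, every product of balls centered in $\mathcal X$, with one radius $C\varepsilon$ and the other radii $\tau$, contains a position. Consequently, for every unit vector $v$ and every $m$,
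$$\omega(v)-2\tau\sum_{l\ne m}|v^l|-C\varepsilon\le\hat\omega(v)\le\omega(v)+C\varepsilon.\tag{14}$$

*The directions are nearly pure.* We show by induction that $\hat v_1,\dots,\hat v_D$ are within $O(\varepsilon)$ of orthonormal pure vectors $v_1,\dots,v_D$. Suppose that $v_1,\dots,v_{a-1}$ have been found, and let $E$ be their orthogonal complement. Since these vectors are pure, $v\in E$ implies $v^l\in E$ for every $l$.

Let $\omega_*\ge c_1$ be the minimum of $\omega$ over the unit vectors of $E$. By (14) and the induction hypothesis, $\hat\omega(\hat v_a)\le\omega_*+C\varepsilon$, and $\hat v_a$ is within $C\varepsilon$ of a unit vector $v\in E$.

Let $v^m$ be the longest component of $v$, and put $\sigma=\sum_{l\ne m}|v^l|$. Then $(\sum_l|v^l|)^2\ge1+2\sigma/\sqrt M$ and $\sum_l|v^l|\le\sqrt M$. It follows that
$$\omega(v)\ge\omega_*\sum_l|v^l|\ge\omega_*+c_1\sigma/M.$$
By (14), $c_1\sigma/M-2\tau\sigma\le C\varepsilon$, so $\sigma=O(\varepsilon)$. Take $v_a=v^m/|v^m|$.

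*The grouping is correct.* Define the population defect of a partition by using $\mathcal X$ and $(v_a)$ in place of the $\hat x_i$ and $(\hat v_a)$. It differs from the empirical defect by $o(1)$, uniformly over $\mathfrak M$. It vanishes for the partition by layers.

If it vanishes for some partition, then $\mathcal X$ is the orthogonal product of its $M$ projections. This is a proper factorization, because $\mathcal X$ lies in no hyperplane. By Theorem 1(i), the partition is the one by layers.

The population defect is continuous in the sets and the pure basis, and these range over a compact space. So the defects of all other partitions are bounded away from zero. For large $n$, the estimator selects the partition by layers.

We conclude that $\max_{m,i}|\hat\Pi_m\hat x_i-X_i^m|\le C\varepsilon$ after renumbering. The Gaussian feature map is bounded and Lipschitz. Hence the square root of (1) differs from its value at the true Gram matrices by $O(\varepsilon)$. Now apply (4).

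**Part (ii).** Take $\kappa_m=1$. Let $\mathbb P_0$ have independent coordinates with density $\frac\beta2(1-|x|)^{\beta-1}$ on $[-1,1]$. It satisfies (3).

*Case $\beta\le2$.* Let $\mathrm d\mathbb P_1=(1+\theta x^1x^2)\,\mathrm d\mathbb P_0$ with $\theta=n^{-1/2}/2$. This distribution satisfies (3) and has the same marginals as $\mathbb P_0$. By universality, its GHSIC is a fixed positive multiple of $\theta$. The $\chi^2$-divergence between the two latent samples is at most $e^{1/4}-1$. So the total variation distance between the graph laws is below $1/2$.

*Case $\beta>2$.* Define $\theta$ by $(4\theta)^\beta=1/(4n)$. Let $\mathbb Q$ be the image of $\mathbb P_0$ under a rotation by $\theta$ in the first two coordinates. The kernel $w$ is rotation invariant, so $\mathbb Q$ and $\mathbb P_0$ give the same graph law.

Put $a=1-2\theta$, and let $\mathbb P_1$ be $\mathbb Q$ conditioned on $[-a,a]^2\times[-1,1]^{M-2}$. The rotation moves points of the cube by at most $2\theta$. The density of $\mathbb P_1$ is therefore at least
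$$(\beta/2)^M\prod_{m\le2}(a-|x^m|)^{\beta-1}\prod_{m>2}(1-|x^m|)^{\beta-1},$$
so (3) holds. The conditioning removes mass at most $2(4\theta)^\beta=1/(2n)$. Hence the graph laws under $\mathbb P_0$ and $\mathbb P_1$ are within $1/2$ in total variation. For the same reason,
$$\mathrm{HSIC}_h(\mathbb P_1)\ge\mathrm{HSIC}_h(\mathbb Q)-C/n.$$

It remains to bound $\mathrm{HSIC}_h(\mathbb Q)$ from below. It is the $L^2(\mathcal N(0,2\mathbf I))$ norm of the difference between the characteristic function of $\mathbb Q$ and the product of its marginal characteristic functions. Let $\varphi$ be the characteristic function of one coordinate under $\mathbb P_0$. Since $\varphi'(0)=0$, the derivative of this difference at $\theta=0$ is, up to sign,
$$\big[t_2\varphi'(t_1)\varphi(t_2)-t_1\varphi(t_1)\varphi'(t_2)\big]\prod_{m>2}\varphi(t_m).$$
If this vanished identically, then $\varphi'(t)/(t\varphi(t))$ would be constant near zero. The entire function $\varphi$ would then be Gaussian, which is impossible for a nondegenerate bounded variable.

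By Fatou's lemma, $\mathrm{HSIC}_h(\mathbb Q)\ge c''\theta$ for small $\theta$. Since $\theta\asymp n^{-1/\beta}\gg1/n$, the claim follows. ∎

## References

- I. Abraham, S. Chechik, D. Kempe, A. Slivkins. Low-distortion inference of latent similarities from a multiplex social network. *SIAM J. Comput.*, 2015.
- S. Cruces. Bounded component analysis of linear mixtures: a criterion of minimum convex perimeter. *IEEE Trans. Signal Process.*, 2010.
- A. T. Erdogan. A class of bounded component analysis algorithms for the separation of both independent and dependent sources. *IEEE Trans. Signal Process.*, 2013.
- S. N. Evans, I. Molchanov. The semigroup of metric measure spaces and its infinitely divisible probability measures. *Trans. Amer. Math. Soc.*, 2017.
- T. Foertsch, A. Lytchak. The de Rham decomposition theorem for metric spaces. *Geom. Funct. Anal.*, 2008.
- H. Freudenthal, W. Hurewicz. Dehnungen, Verkürzungen, Isometrien. *Fund. Math.*, 1936.
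- A. Gretton, O. Bousquet, A. Smola, B. Schölkopf. Measuring statistical dependence with Hilbert-Schmidt norms. *ALT*, 2005.
- M. Gromov. *Metric Structures for Riemannian and Non-Riemannian Spaces*. Birkhäuser, 1999.
- R. Hammack, W. Imrich, S. Klavžar. *Handbook of Product Graphs*. CRC Press, 2011.
- D. Kaiser, S. Patwardhan, M. Kim, F. Radicchi. Reconstruction of multiplex networks via graph embeddings. *Phys. Rev. E*, 2024.
- R. McKenzie. Cardinal multiplication of structures with a reflexive relation. *Fund. Math.*, 1971.
- M. Moszyńska. On the uniqueness problem for metric products. *Glas. Mat.*, 1992.
- N. Pfister, P. Bühlmann, B. Schölkopf, J. Peters. Kernel-based tests for joint independence. *J. R. Stat. Soc. B*, 2018.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- K. Roth, M. Ibrahim, Z. Akata, P. Vincent, D. Bouchacourt. Disentanglement of correlated factors via Hausdorff factorized support. *ICLR*, 2023.
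- Z. Szabó, B. K. Sriperumbudur. Characteristic and universal tensor product kernels. *JMLR*, 2018.
- M. Tang, D. L. Sussman, C. E. Priebe. Universally consistent vertex classification for latent positions graphs. *Ann. Statist.*, 2013.
- C. Tardif. Prefibers and the Cartesian product of metric spaces. *Discrete Math.*, 1992.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*, 2016.
- T. Vallès-Català, F. A. Massucci, R. Guimerà, M. Sales-Pardo. Multilayer stochastic block models reveal the multilayer structure of complex networks. *Phys. Rev. X*, 2016.
- F. Vrins, J. A. Lee, M. Verleysen. A minimum-range approach to blind extraction of bounded sources. *IEEE Trans. Neural Netw.*, 2007.
- X. Wen, Z. Szabó. Joint independence testing for latent position random graphs. arXiv:2610.34544, 2026.
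- S. Zhang, A. Moscovich, A. Singer. Product manifold learning. *AISTATS*, 2021.
- Y. Zhang, E. Levina, J. Zhu. Estimating network edge probabilities by neighbourhood smoothing. *Biometrika*, 2017.
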